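# Step-Bounded Conic Model Methods: Global Convergence without Line Searches for Coercive Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

Sheng proved that his conic model quasi-Newton methods, run without line searches, converge Q-superlinearly if both the initial point and the initial matrix are accurate. We add one safeguard: the $k$-th step is cut to length at most $\omega(k+1)^{-\nu}$, where $\omega>0$ is arbitrary and $1/2<\nu\le 3/4$. The methods then minimize every convex function with Lipschitz gradient and bounded level sets, from every initial point and every positive definite initial matrix. They reject no step and use no constant of the problem. If the Hessian is positive definite and Lipschitz near the minimizer, the safeguard acts only finitely often and the convergence is Q-superlinear. The classical BFGS update is included. A counterexample in two variables shows that the exponent $3/4$ cannot be increased.

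*AMS Subject Classifications:* 65K05, 90C53

*Key words:* Conic model, BFGS update, direct prediction, global convergence, superlinear convergence.

**Konische Modellverfahren mit Schrittschranke.** Die Schritte der Verfahren von Sheng werden auf die Länge $\omega(k+1)^{-\nu}$ begrenzt. Für $1/2<\nu\le3/4$ minimieren die Verfahren dann ohne Liniensuche jede konvexe Funktion mit Lipschitz-stetigem Gradienten und beschränkten Niveaumengen. Ist die Hesse-Matrix nahe der Minimalstelle positiv definit und Lipschitz-stetig, so ist die Konvergenz Q-superlinear. Der Exponent $3/4$ lässt sich nicht vergrößern.

## 1. Introduction

We study the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

and the three methods that Sheng [12] derived for it from Davidon's conic models [5]. In direct prediction form, that is, without a line search, they read

$$x_{k+1}=x_k-\theta_kH_kf'(x_k). \tag{1.2}$$

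Here $H_k$ comes from a BFGS update with a scaled secant equation, and the factor $\theta_k$ is predicted by the model in order to save line searches. Theorems 4.4 and 4.6 of [12], which build on [3], show that (1.2) converges Q-superlinearly to a minimizer $x^*$ near which the Hessian is positive definite and Lipschitz. They require $x_0$ close to $x^*$ and $H_0$ close to $f''(x^*)^{-1}$.

For the BFGS update, Powell [9] proved global convergence on convex functions under the Wolfe line search. Yuan [15] extended this to a scaled secant equation, and Ding, Jin, Yang and Zhou [6] recently obtained the rate $O(1/k)$ for BFGS with that search. Byrd and Nocedal [4] treated backtracking on uniformly convex functions.

Less is known without a line search. The explicit rates of Rodomanov and Nesterov [11] are local for nonquadratic functions. Gao and Goldfarb [7] and Yu, Gao and Luo [14] obtained global superlinear convergence for strongly convex self-concordant functions, with step formulas that use Hessian information or constants of the problem. Rodomanov [10] proved global linear convergence for strongly convex functions with a step formula containing the Lipschitz constant of the gradient.

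In this paper we keep Sheng's update and his factor $\theta_k$, except that $\theta_k$ is reduced when the step would be longer than

$$\omega_k=\omega(k+1)^{-\nu},\qquad \omega>0. \tag{1.3}$$

Such prescribed lengths are familiar from subgradient methods [13]. For $1/2<\nu\le3/4$ we prove the following.

1. If $f$ is convex with Lipschitz gradient and bounded level sets, then $f(x_k)\to\min f$ for all $x_0$, all $\omega$ and all positive definite $H_0$ (Theorem 4.3).
2. If Sheng's local assumption on $f$ also holds, then the bound is eventually inactive and $x_k\to x^*$ Q-superlinearly (Theorem 4.4).
3. Under the local assumption alone, $H_0$ may be any positive definite matrix, provided $\|x_0-x^*\|$ and $\omega$ are small (Corollary 4.5).

The first statement is false without the bound (Example 5.1), and it is false for every $\nu>3/4$ (Theorem 5.2). To our knowledge, it is new even for the classical BFGS update that global and superlinear convergence can be obtained without a line search, strong convexity or knowledge of problem constants.

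The difficulty is that the curvature measured along a step may be arbitrarily small, so the usual lower bound on $\det H_k^{-1}$ is lost. We use instead an identity that controls the total variation of the normalized search directions. The idea of playing slowly turning directions against a bounded level set was used by Gilbert and Nocedal [8] for conjugate gradients.

Section 2 recalls the model and proves the identity. Section 3 states the algorithms, Section 4 proves their convergence, and Section 5 gives the counterexamples. Section 6 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, and $f_k=f(x_k)$, $g_k=f'(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $B_k=H_k^{-1}$. Positive definite matrices are symmetric. When the index $k$ is dropped, the subscript $+$ stands for $k+1$.

## 2. The Conic Model and Its Update

The model at $x_k$ is

$$c(x_k+s)=f_k+\frac{g_k^Ts}{1-a^Ts}+\frac12\,\frac{s^TB_ks}{(1-a^Ts)^2}. \tag{2.1}$$

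If $a^TH_kg_k<1$, it is minimized by

$$s_k=-\theta_kH_kg_k,\qquad \theta_k=(1-a^TH_kg_k)^{-1}. \tag{2.2}$$

Sheng takes $a=tg_k$ or $a=tg_{k-1}$ and imposes $B_+s=\alpha y$ through the update

$$H_+=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{\alpha s^Ty}. \tag{2.3}$$

His choices of $\alpha$ are

$$\alpha=2(f-f_++g_+^Ts)/s^Ty, \tag{2.4a}$$

$$\alpha=\big[2(f-f_++g_+^Ts)+(g_+^Ts)^2\big]/s^Ty. \tag{2.4b}$$

The first is also the scaling of Yuan [15]. Interpolation of the previous function value then determines $t$. For (2.4a) it is zero, and for (2.4b) it is given by formulas (2.9) and (2.10) of [12]. We shall use only that $t$ is kept bounded.

Formula (2.3) is the BFGS update for the pair $(s,\alpha y)$. If $\alpha>0$ and $s^Ty>0$, it preserves positive definiteness, and for steps of the form (2.2)

$$B_+=B-\frac{gg^T}{g^THg}+\alpha\frac{yy^T}{s^Ty},\qquad \det B_+=\frac{\alpha s^Ty}{s^TBs}\det B. \tag{2.5}$$

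We introduce

$$q_k=g_k^TH_kg_k,\quad z_k=\frac{H_kg_k}{q_k},\quad u_k=-g_k^Ts_k,\quad w_k=\frac{s_k^Ty_k}{u_k},$$

$$\delta_k=z_{k+1}-z_k,\quad G_k=H_k-q_kz_kz_k^T,\quad V_k=q_k\det B_k.$$

Thus

$$u=\theta q,\quad s=-uz,\quad g^Tz=1,\quad y^Tz=-w,\quad Gg=0.$$

In an orthonormal basis whose first vector is $g/\|g\|$, let $B'$ be the trailing block of $B$ of order $n-1$. Block inversion gives $G=\operatorname{diag}(0,B'^{-1})$ and $V=\|g\|^2\det B'$. Hence $G$ is positive semidefinite and

$$(1+\operatorname{tr}G)^{-(n-1)}\le V/\|g\|^2\le(1+\operatorname{tr}B)^{n-1}. \tag{2.6}$$

**Lemma 2.1.** *Let $H$ be positive definite, let $g,g_+\ne0$, and let $s=-\theta Hg$. If $\theta$, $\alpha$ and $s^Ty$ are positive, then the update (2.3) satisfies*

$$q_+=\frac{y^TGy}{w^2}+\frac{u(1-w)^2}{\alpha w},\qquad q_+\delta=\frac{Gy}{w}+\frac{u(1-w)}{\alpha}z, \tag{2.7}$$

$$G_+=G+\frac{uw}{\alpha}zz^T-q_+\delta\delta^T, \tag{2.8}$$

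$$\log(1+w)\le\log\frac{V_+}{V}+\frac{3u}{\alpha q_+}. \tag{2.9}$$

*Proof:* Put $h=Gy/w$, $\gamma=y^TGy/w^2$ and $\beta=u/(\alpha w)$. The matrix $I-sy^T/s^Ty=I+zy^T/w$ annihilates $z$. Therefore (2.3) becomes

$$H_+=G+zh^T+hz^T+(\gamma+\beta)zz^T.$$

Since $Gg_+=wh$, $h^Tg_+=w\gamma$ and $z^Tg_+=1-w$, we have

$$H_+g_+=h+\big(\gamma+\beta(1-w)\big)z.$$

Multiplication by $g_+^T$ gives $q_+=\gamma+\beta(1-w)^2$. Subtraction of $q_+z$ gives $q_+\delta=h+\beta w(1-w)z$. This is (2.7).

Next,

$$G_+=H_+-q_+(z+\delta)(z+\delta)^T=G+\big[\gamma+\beta-q_+-2\beta w(1-w)\big]zz^T-q_+\delta\delta^T.$$

The bracket equals $\beta w^2=uw/\alpha$, which proves (2.8).

Finally, $s^TBs=u^2/q$, so (2.5) gives

$$R:=V_+/V=q_+/\beta\ge(1-w)^2\ge1-2w.$$

Thus $(1+w)/R\le1+3w/R=1+3u/(\alpha q_+)$, and (2.9) follows. ∎

## 3. Hybrid Algorithms with a Step Bound

Fix $0<\rho_1\le1\le\rho_2$, $T>0$ and the sequence (1.3). The algorithms are numbered as in [12].

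**Algorithm 3.1**

(1) Choose $x_0$ and a positive definite $H_0$. Put $\eta_0=0$ or $\eta_0=-\|g_0\|$, and $k=0$. Stop if $g_0=0$.

(2) Put $x_{k+1}=x_k-\theta_kH_kg_k$, where

$$\frac1{\theta_k}=\max\Big\{1-\eta_k,\ \frac{\|H_kg_k\|}{\omega_k}\Big\}. \tag{3.1}$$

Stop if $g_{k+1}=0$.

(3) If $s_k^Ty_k\le0$, put $H_{k+1}=H_k$ and $t_{k+1}=0$, and go to (6).

(4) Compute $\alpha_k$ by (2.4b). If $\alpha_k\notin[\rho_1,\rho_2]$, put $\alpha_k=1$ and $t_{k+1}=0$. Otherwise compute $t_{k+1}$ by [12, (2.9)] and truncate it to $[-T,0]$. Where that formula is undefined, use $t_{k+1}=0$.

(5) Compute $H_{k+1}$ by (2.3).

(6) Put $\eta_{k+1}=t_{k+1}g_{k+1}^TH_{k+1}g_{k+1}$, increase $k$ by one, and go to (2).

**Algorithm 3.2.** Use [12, (2.10)] for $t_{k+1}$ in step (4), and $\eta_{k+1}=t_{k+1}g_k^TH_{k+1}g_{k+1}$ in step (6).

**Algorithm 3.3.** Use (2.4a) in step (4), and put $\eta_k=0$ for all $k$.

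*Remark 3.1.* We always have $\theta_k>0$ and $\|s_k\|\le\omega_k$. We call the bound *inactive* if the first term attains the maximum in (3.1). The step is then Sheng's direct prediction step. Otherwise it is the minimizer (2.2) of the conic model with $a=(1-1/\theta_k)g_k/q_k$.

*Remark 3.2.* For $\rho_1=\rho_2=1$, Algorithm 3.3 is the classical BFGS method with unit steps cut to length at most $\omega_k$. It needs no function values.

After an update, $H_ky_{k-1}=s_{k-1}/\alpha_{k-1}$, so $g_{k-1}^TH_kg_k=q_k-g_k^Ts_{k-1}/\alpha_{k-1}$. Hence all three algorithms satisfy

$$|\eta_k|\le T\big(q_k+\|g_k\|\omega_{k-1}/\rho_1\big),\qquad k\ge1. \tag{3.2}$$

## 4. Global Convergence Analysis

In this section $1/2<\nu\le3/4$, and $\{x_k\}$ is generated by any of Algorithms 3.1–3.3 from an arbitrary positive definite $H_0$. We use two hypotheses.

**Convexity Assumption:** $f$ is convex on an open convex set $D\ni x_0$, and $f'$ is Lipschitz on $D$ with constant $L$. The set

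$$\Omega=\Big\{x\in D: f(x)\le f_0+\frac L2\sum_{k\ge0}\omega_k^2\Big\}$$

is compact, and every point within distance $\omega$ of $\Omega$ lies in $D$.

If $f$ is convex on $D=\mathbb R^n$ with Lipschitz gradient and bounded level sets, this holds for every $x_0$ and every $\omega$.

**Basic Assumption** (cf. [12]): $f'(x^*)=0$, the Hessian exists and is Lipschitz near $x^*$, and $f''(x^*)$ is positive definite.

Under the Convexity Assumption a run that stops has found a minimizer, so we consider infinite runs. The letter $C$ denotes positive constants that may depend on the run but not on the iteration indices.

**Lemma 4.1.** *Under the Convexity Assumption, all $x_k$ lie in $\Omega$, the sequence $\{f_k\}$ converges, $\sum u_k<\infty$, and*

$$\|y_k\|^2\le L\,s_k^Ty_k. \tag{4.1}$$

*Proof:* If $x_k\in\Omega$, then $x_{k+1}\in D$ and

$$f_{k+1}\le f_k-u_k+\tfrac L2\omega_k^2.$$

Induction shows that all iterates lie in $\Omega$. The sequence $f_k+\frac L2\sum_{j\ge k}\omega_j^2$ is bounded below and decreases by at least $u_k$ at step $k$. This gives the next two claims.

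Inequality (4.1) is the usual cocoercivity inequality. Since $\|y_k\|/L\le\omega$, the point $x_{k+1}-y_k/L$ lies in $D$. At this point, bound $f$ below by its tangent plane at $x_k$ and above by its quadratic majorant at $x_{k+1}$. This yields $f_{k+1}-f_k-g_k^Ts_k\ge\|y_k\|^2/(2L)$. Exchange $x_k$ and $x_{k+1}$, and add the two inequalities. ∎

Let $J=\{k:y_k\ne0\}$. By (4.1), the matrix is updated exactly for $k\in J$. For $k\notin J$ we have $w_k=0$, and $g,H,q,z,G,V$ do not change.

**Lemma 4.2.** *Let the Convexity Assumption hold, and suppose that $\inf_k\|g_k\|>0$. Then, for all $K\ge1$,*

$$\frac1{q_K}\le CK,\qquad Y_K:=\|z_0\|+\sum_{k<K}\|\delta_k\|\le C\sqrt K.$$

*Proof:* We begin with Powell's trace argument [9]. By (2.5) and (4.1),

$$\operatorname{tr}B_K\le\operatorname{tr}B_0+\rho_2LK.$$

Since $q_K\ge\|g_K\|^2/\operatorname{tr}B_K$, the first claim follows. The matrices $M_k=B_k-g_kg_k^T/q_k$ are positive semidefinite. They do not change for $k\notin J$, while for $k\in J$

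$$\operatorname{tr}M_{k+1}\le\operatorname{tr}M_k+\rho_2L-\|g_{k+1}\|^2/q_{k+1}.$$

Consequently

$$\sum_{k\in J,\ k<K}\frac1{q_{k+1}}\le CK. \tag{4.2}$$

Now define the nondecreasing sequence

$$S_K=2+\operatorname{tr}G_0+\frac1{\rho_1}\sum_{k<K}w_k\|s_k\|\,\|z_k\|.$$

Taking traces in (2.8) and using $u_k\|z_k\|=\|s_k\|$, we obtain

$$\operatorname{tr}G_K+\sum_{k\in J,\ k<K}q_{k+1}\|\delta_k\|^2\le S_K.$$

The Cauchy–Schwarz inequality with (4.2), and the bounds (2.6), therefore give

$$Y_K\le C\sqrt{KS_K},\qquad \max_{k\le K}|\log V_k|\le C\log(KS_K). \tag{4.3}$$

It remains to show that $\{S_K\}$ is bounded.

Fix $K$ and write $S=S_{2K}$. The following sums run over $K\le k<2K$, where $\|z_k\|\le Y_{2K}$ and $\|s_k\|\le\omega K^{-\nu}$. Summation by parts gives

$$\sum\|z_k\|(\log V_{k+1}-\log V_k)\le3Y_{2K}\max_{k\le2K}|\log V_k|.$$

Multiply (2.9) by $\|z_k\|$ and sum over the indices in $J$. The other indices contribute zero to both logarithmic sums. By (4.2), (4.3) and $\nu>1/2$,

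$$\sum\|z_k\|\log(1+w_k)\le C\sqrt{KS}\log(2KS)+CK^{1-\nu}\le C\sqrt{KS}\log(2KS). \tag{4.4}$$

Moreover,

$$w_k\le L\|s_k\|^2/u_k=L\|s_k\|\,\|z_k\|\le W:=C\sqrt S,$$

where we take $C\ge1$. By concavity of the logarithm,

$$w_k\le\frac{W}{\log(1+W)}\log(1+w_k)\le\frac{C\sqrt S}{\log S}\log(1+w_k).$$

Together with (4.4) and $S\ge2$, this yields

$$S_{2K}-S_K\le CK^{1/2-\nu}\,\frac{\log(2KS)}{\log S}\,S\le CK^{1/2-\nu}\log(2K)\,S_{2K}.$$

For $K=2^j$ this reads $(1-\epsilon_j)S_{2^{j+1}}\le S_{2^j}$, where $\sum\epsilon_j<\infty$. Hence $\{S_K\}$ is bounded. ∎

**Theorem 4.3.** *Let the Convexity Assumption hold and let $1/2<\nu\le3/4$. For every positive definite $H_0$, Algorithms 3.1–3.3 either stop at a minimizer or satisfy $f_k\to\min_Df$ and $g_k\to0$.*

*Proof:* The minimum $f^*$ is attained in $\Omega$. Suppose that $\lim f_k>f^*$. Convexity gives $f_k-f^*\le\|g_k\|\operatorname{diam}\Omega$, so Lemma 4.2 applies.

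Let the sums again run over $K\le k<2K$, and put $U_K=\sum u_k$. By Lemma 4.1, $U_K\to0$. Summation by parts gives

$$\sum u_k\|z_k\|^2=-\sum z_k^T(x_{k+1}-x_k)\le3Y_{2K}\operatorname{diam}\Omega\le C\sqrt K.$$

By the Cauchy–Schwarz inequality,

$$\sum\|s_k\|=\sum u_k\|z_k\|\le CK^{1/4}\sqrt{U_K}. \tag{4.5}$$

On the other hand, (3.1), (3.2) and $1/q_k\le Ck$ show that, for $k\ge1$,

$$1=\frac{u_k}{\theta_kq_k}\le\frac{1+|\eta_k|}{q_k}\,u_k+\frac{\|s_k\|}{\omega_k}\le Cku_k+\frac{\|s_k\|}{\omega_k}.$$

Averaging over $K\le k<2K$ and using (4.5), we find

$$1\le CU_K+CK^{\nu-3/4}\sqrt{U_K}.$$

Since $\nu\le3/4$, the right side tends to zero, a contradiction. Thus $f_k\to f^*$. Every limit point of $\{x_k\}$ is then a minimizer, so $g_k\to0$. ∎

The local theory cannot simply be invoked at this point. The matrices need not be close to $f''(x^*)^{-1}$, and $\sum\|x_k-x^*\|$ is not yet known to be finite. We use the function $\psi(B)=\operatorname{tr}B-\log\det B$ of Byrd and Nocedal [4], with its change written as in [10, Lemma 2.1]. That secant errors matter only through their squares is a known idea; compare the square-Dini condition in [1].

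**Theorem 4.4.** *In addition to the hypotheses of Theorem 4.3, let the Basic Assumption hold at $x^*\in D$. Then every infinite run converges Q-superlinearly to $x^*$. Moreover, $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, the step bound is inactive for all large $k$, and $\theta_k\to1$.*

*Proof:* By convexity, $x^*$ is the only minimizer in $D$, so $x_k\to x^*$ by Theorem 4.3. Make an affine change of variables so that $x^*=0$ and $f''(x^*)=I$. The algorithms are unchanged, except that the norm in (3.1) becomes another fixed norm and (3.2) holds with other constants.

Put $r_k=\|x_k\|$ and $\sigma_k=\max\{r_k,r_{k+1}\}\le r_k+C\omega_k$. Throughout the proof $k$ is large. Taylor's formula gives

$$y_k=s_k+O(\sigma_k\|s_k\|),\qquad 2(f_k-f_{k+1}+g_{k+1}^Ts_k)=(1+O(\sigma_k))\|s_k\|^2,$$

and $(g_{k+1}^Ts_k)^2=O(\sigma_k^2\|s_k\|^2)$. Hence $k\in J$ and $\alpha_k=1+O(\sigma_k)$, whether or not $\alpha_k$ has been reset to one.

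For a vector $v=ms_k+h$ with $m>0$ and $h\perp s_k$, define

$$\chi(v)=m-1-\log m+\frac{\|h\|^2}{m\|s_k\|^2}\ge0,$$

and put $\chi_k=\chi(B_ks_k)$. From (2.5),

$$\psi(B_{k+1})-\psi(B_k)=\chi(\alpha_ky_k)-\chi_k.$$

Since $\chi(\alpha_ky_k)=O(\sigma_k^2)$, there is a constant $C_1$ with

$$\psi(B_{k+1})\le\psi(B_k)-\chi_k+C_1(r_k^2+\omega_k^2). \tag{4.6}$$

The quotient

$$\frac{\|B_ks_k-s_k\|}{\|s_k\|}=\frac{\|g_k-H_kg_k\|}{\|H_kg_k\|} \tag{4.7}$$

tends to zero with $\chi_k$. Choose $\bar\chi>0$ so that it is at most $1/8$ whenever $\chi_k\le\bar\chi$, and call these indices good.

For large good $k$ we have $\|H_kg_k-x_k\|\le r_k/4$, because $g_k=x_k+O(r_k^2)$. Then $q_k=O(r_k^2)$, so $|\eta_k|\le1/8$ by (3.2), and

$$\min\{8/9,\ \omega_k/(Cr_k)\}\le\theta_k\le8/7.$$

Consequently, for some $\kappa>0$ and all large good $k$,

$$r_{k+1}\le\big(|1-\theta_k|+\theta_k/4\big)r_k\le r_k-\theta_kr_k/2\le r_k-\kappa\min\{r_k,\omega_k\}. \tag{4.8}$$

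Now consider $\Phi_k=r_k^3/\omega_k$. For good $k$, (4.8) gives

$$r_{k+1}^3\le r_k^2r_{k+1}\le r_k^3-\kappa\omega_k(r_k^2-\omega_k^2).$$

For the other indices we have $1<\chi_k/\bar\chi$ and

$$r_{k+1}^3\le(r_k+C\omega_k)^3\le r_k^3+C\omega_k(r_k^2+\omega_k^2).$$

Also $1/\omega_{k+1}-1/\omega_k\le1/\omega$ and $r_{k+1}^3=o(r_k^2+\omega_k^2)$. In both cases, therefore,

$$\Phi_{k+1}\le\Phi_k-\tfrac\kappa2r_k^2+C\omega_k^2+Cr_k^2\chi_k. \tag{4.9}$$

Put $\Psi_k=\psi(B_k)+(2C_1/\kappa)\Phi_k>0$. As $r_k\to0$, (4.6) and (4.9) imply

$$\Psi_{k+1}\le\Psi_k-\tfrac12\chi_k+C\omega_k^2.$$

Since $\sum\omega_k^2<\infty$, the sequence $\psi(B_k)$ is bounded and $\chi_k\to0$. The first fact bounds $B_k$ and $H_k$. The second shows that all large $k$ are good and, by (4.7), that

$$H_kg_k=x_k+o(r_k). \tag{4.10}$$

Finally, let $\varrho_k=r_k/\omega_k$. From (4.8),

$$\varrho_{k+1}\le\varrho_k-\kappa\min\{\varrho_k,1\}+r_k/\omega.$$

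Here $r_k=\max\{r_k,\omega_k\}\min\{\varrho_k,1\}=o(\min\{\varrho_k,1\})$. It follows that $\varrho_k\to0$. Thus the second term in (3.1) tends to zero, while the first tends to one. The bound is eventually inactive, $\theta_k\to1$, and (4.10) gives $r_{k+1}=o(r_k)$. ∎

**Corollary 4.5.** *Let the Basic Assumption hold, with $f$ not necessarily convex, and let $1/2<\nu\le3/4$. There is $\varepsilon>0$ such that, if $\|x_0-x^*\|<\varepsilon$ and $\omega<\varepsilon$, then for every positive definite $H_0$ the run either stops at $x^*$ or satisfies the conclusions of Theorem 4.4.*

*Proof:* Take for $D$ an open ball about $x^*$, of radius $3R$, on which the eigenvalues of $f''$ lie in $[\mu,L]$ with $\mu>0$. Choose $\varepsilon\le R$ so small that

$$f_0-f(x^*)+\tfrac L2\sum\omega_k^2\le\tfrac12\mu R^2.$$

Then $\Omega$ is a closed subset of the closed ball of radius $R$, and the Convexity Assumption holds. ∎

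Suppose that $x_0$ and $H_0$ satisfy the hypotheses of [12, Theorem 4.4] with contraction factor $1/2$, and that $\|x_0-x^*\|\le\omega/2$. Then Sheng's steps have length at most $2^{-k}\omega\le\omega_k$. In his setting the bound therefore never acts, and the iterates are his.

## 5. Counterexamples

We first show that some safeguard is needed, using a well-known cycle of the secant method.

**Example 5.1.** Let $n=1$ and $p=2+\sqrt5$. Take a smooth even $f$ with $f''$ between two positive constants, $f'(1)=1$ and $f'(p)=(1+\sqrt5)/2$. From $x_0=p$ and $H_0=2$, the secant method cycles through $p,1,-p,-1$. Formula (2.4a) takes finitely many values on this cycle. If $\rho_1$ and $\rho_2$ are close enough to one, each value equals one or is reset to one. Algorithm 3.3 without the step bound then follows the same cycle.

One might expect Theorem 4.3 to hold whenever $\sum\omega_k=\infty$ and $\sum\omega_k^2<\infty$, as for subgradient methods. This is false. We use the following extension theorem [2]. Suppose that values $f_i$ and vectors $g_i$, given at an arbitrary family of points $x_i\in\mathbb R^n$, satisfy

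$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j. \tag{5.1}$$

Then they are the values and gradients of a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient.

**Theorem 5.2.** *Let $\nu>3/4$ and $\omega>0$. There are a convex $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and bounded level sets, a point $x_0$ and a positive definite $H_0$ such that Algorithm 3.3, with any $\rho_1\le1\le\rho_2$, gives $\|g_k\|\ge1/2$ for all $k$.*

*Proof:* If $\nu>1$, take $f=\|x\|^2/2$ and $\|x_0\|\ge1+\sum\omega_k$. Let therefore $3/4<\nu\le1$, and choose $b$ with $1/2<b<2\nu-1$. Then $b<\nu<2b$. We construct a run with $\alpha_k=1$ and afterwards a function that produces it. Let $e_1,e_2$ be the coordinate vectors, and put $x_0=0$ and $\xi_k=e_2^Tx_k$.

*Step 1: the prescribed directions.* Put $k_0=0$, $n_j=\lceil(k_j+1)^\nu\rceil$ and $k_{j+1}=k_j+2n_j$. Then $k_{j+1}+1\le3(k_j+1)$. For $k=k_j+i$ with $0\le i<2n_j$, we shall arrange that $e_2^Tz_k$ equals

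$$\zeta_k=\pm\Lambda(k_j+1)^{-b}\min\{i+1,\ 2n_j-i\}.$$

The sign is that of $\xi_{k_j}$, taken positive if $\xi_{k_j}=0$. Summing a harmonic series in each block, we get

$$\sum_k\frac{\omega_k}{|\zeta_k|}\le\frac C\Lambda\sum_k(k+1)^{b-2\nu}\log(k+2)<\infty,$$

with $C$ independent of $\Lambda$. Fix $\Lambda$ so that the left side is at most $1/8$.

From now on $C$ depends only on $\nu,b,\omega,\Lambda$, and $\Gamma$ is a sufficiently large number. We have

$$|\zeta_{k+1}-\zeta_k|\le C(k+1)^{-b},\qquad|\zeta_k|\le C(k+1)^{\nu-b}. \tag{5.2}$$

As long as the prescription is met, $u_k|\zeta_k|\le\omega_k$. Within a block, $\xi_k$ moves against its initial sign by at most $2n_j\omega_{k_j}\le4\omega$. Hence

$$\sum u_k\le1/8,\qquad|\xi_k|\le4\omega. \tag{5.3}$$

*Step 2: the gradients.* Put $g_0=e_1$, $z_0=(1,\zeta_0)^T$ and $H_0=z_0z_0^T+\Gamma e_2e_2^T$. Then $q_0=1$ and $G_0=\Gamma e_2e_2^T$. Suppose that $e_2^Tz_k=\zeta_k$ and that $\Gamma_k:=e_2^TG_ke_2$ lies in $[\Gamma/2,2\Gamma]$. The algorithm determines $x_{k+1}$, and hence $\zeta_{k+1}$, before $y_k$ is chosen.

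For $|\epsilon|\le\bar\epsilon_k:=\Gamma^{-3/4}(k+1)^{-b}$, set

$$v_k=g_k+\epsilon e_2,\qquad\tau_k=v_k^Tz_k=1+\epsilon\zeta_k,\qquad y_k=v_kv_k^Ts_k=-u_k\tau_kv_k.$$

For large $\Gamma$, (5.2) and (5.3) give $\tau_k\in[1/2,3/2]$, $0<w_k=u_k\tau_k^2<1/2$ and $\Gamma_k\epsilon^2\le1$. In particular $g_{k+1}^Tz_k=1-w_k\ne0$. By (2.7),

$$q_{k+1}=\frac{\Gamma_k\epsilon^2+(1-w_k)^2}{\tau_k^2}\in[1/9,8],\qquad q_{k+1}e_2^T\delta_k=-\frac{\Gamma_k\epsilon}{\tau_k}+u_k(1-w_k)\zeta_k.$$

At $\epsilon=\pm\bar\epsilon_k$, the values of $e_2^T\delta_k$ have opposite signs and modulus at least $\frac18(\frac13\Gamma^{1/4}-\omega)(k+1)^{-b}$. By continuity and (5.2), some admissible $\epsilon$ gives $e_2^Tz_{k+1}=\zeta_{k+1}$. We choose it.

By (2.8),

$$|\Gamma_{k+1}-\Gamma_k|\le\tau_k^2\omega_k^2+8(\zeta_{k+1}-\zeta_k)^2\le C(k+1)^{-2b}.$$

The right side is summable, so $\Gamma_{k+1}\in[\Gamma/2,2\Gamma]$ for large $\Gamma$. The construction thus continues indefinitely.

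*Step 3: the order of the points.* Write $g_k=\mu_k(1,p_k)^T$ and $v_k=\mu_k(1,\tilde p_k)^T$. Then $\mu_{k+1}=(1-u_k\tau_k)\mu_k$, so $\mu_k\in[1/2,1]$. Also $p_0=0$ and $|p_{k+1}-p_k|\le3u_k\bar\epsilon_k$. Therefore

$$\sum_{l\ge k}|p_{l+1}-p_l|\le\bar\epsilon_k,\qquad|\tilde p_k-p_l|\le3\bar\epsilon_{\min\{k,l\}},\qquad\|v_k\|\le2. \tag{5.4}$$

Since $g_l^Tz_l=1$, the first coordinate of $z_l$ is $1/\mu_l-p_l\zeta_l$. That of $-s_l$ is therefore $u_l/\mu_l-p_l(\xi_l-\xi_{l+1})$. Summation by parts with (5.3) and (5.4) shows that $\{x_k\}$ is bounded.

We also have $\|z_l\|\le C(l+1)^{\nu-b}$, and so

$$u_l=\min\{q_l,\ \omega_l/\|z_l\|\}\ge C^{-1}(l+1)^{b-2\nu}.$$

As $1+b-2\nu\ge-b$, it follows that

$$\sum_{l=k+1}^{2k+1}u_l\ge C^{-1}(k+1)^{-b}. \tag{5.5}$$

Now consider

$$v_k^Tz_l/\mu_k=1/\mu_l+(\tilde p_k-p_l)\zeta_l.$$

For $l\le2k+1$, the last term has modulus at most $C\Gamma^{-3/4}$ by (5.2) and (5.4), so the whole expression is at least $1/2$. For $j>2k+2$, summation by parts gives

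$$\Big|\sum_{l=2k+2}^{j-1}u_l(\tilde p_k-p_l)\zeta_l\Big|=\Big|\sum_{l=2k+2}^{j-1}(\tilde p_k-p_l)(\xi_l-\xi_{l+1})\Big|\le C\bar\epsilon_k.$$

For large $\Gamma$ this is at most a quarter of the sum in (5.5). Using $x_l-x_{l+1}=u_lz_l$ and $\mu_k\ge1/2$, we conclude that, for $i\le k<j$,

$$v_k^T(x_i-x_k)\ge\frac18\sum_{l=i}^{k-1}u_l,\qquad v_k^T(x_{k+1}-x_j)\ge\frac18\sum_{l=k+1}^{j-1}u_l. \tag{5.6}$$

*Step 4: the function.* Let $\ell_k=v_k^T(x_k-x_{k+1})=u_k\tau_k$. Let $\varphi_k$ be the convex $C^1$ function on $\mathbb R$ that vanishes above $v_k^Tx_k$, has second derivative one between $v_k^Tx_{k+1}$ and $v_k^Tx_k$, and is affine below this interval. Put

$$F(x)=e_1^Tx+\sum_k\varphi_k(v_k^Tx).$$

By (5.6), every term vanishes at $x_0$. The series of gradients converges uniformly because $\sum\ell_k<\infty$. So $F$ is $C^1$, and (5.6) gives $F'(x_j)=e_1+\sum_{k<j}y_k=g_j$.

With $f_i=F(x_i)$ and $i<j$, we have

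$$f_i-f_j-g_j^T(x_i-x_j)=\sum_{k=i}^{j-1}\ell_k\big(\tfrac12\ell_k+v_k^T(x_i-x_k)\big), \tag{5.7}$$

$$f_j-f_i-g_i^T(x_j-x_i)=\sum_{k=i}^{j-1}\ell_k\big(\tfrac12\ell_k+v_k^T(x_{k+1}-x_j)\big).$$

By (5.6) and $\ell_k\ge u_k/2$, both sums are at least $\frac1{32}\big(\sum_{k=i}^{j-1}u_k\big)^2$. Since $\|g_i-g_j\|\le3\sum_{k=i}^{j-1}u_k$, condition (5.1) holds with $L=144$.

Take a convex extension with Lipschitz gradient, and add the squared distance to a closed ball containing all $x_k$. The resulting $f$ is convex, has Lipschitz gradient and bounded level sets, and has the values $f_k$ and gradients $g_k$ at $x_k$.

For $j=i+1$, the sum in (5.7) equals $\ell_i^2/2=s_i^Ty_i/2$. Thus (2.4a) gives $\alpha_i=1$, and Algorithm 3.3 generates the constructed run. Finally, $\|g_k\|\ge\mu_k\ge1/2$. ∎

## 6. Final Remarks

Among the exponents $\nu>1/2$, those for which the algorithms minimize every convex function with Lipschitz gradient and bounded level sets, from all initial data, are exactly those with $\nu\le3/4$. This holds for every region $[\rho_1,\rho_2]$. The choice of the region, which Sheng left open, may therefore affect the efficiency of the step-bounded methods on this class, but not their convergence.

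We have not decided the range $0<\nu\le1/2$, where the increases of $f$ are no longer automatically summable. Theorem 4.3 gives no rate when the minimizer is degenerate. Our proofs use the BFGS form of the update, and we make no claim for other members of the Broyden family. The practical choice of $\omega$ has not been tested numerically.
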